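# Real-Time Phase Structure of the XX0 Ring: Infinitely Many Transitions in the Ballistic Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the return amplitude of a block of $n$ adjacent magnons in the periodic XX0 chain of $N$ sites, at real time $t=N\tau$, as $N\to\infty$ with $n/N\to\rho\in(0,1)$. First, we prove that the dynamical free energy exists, as a limit in $L^1_{\rm loc}$ in $\tau$. It is given by a variational problem with one contour for each winding number. Second, we determine its singularities. At every density the free energy is twice continuously differentiable. It is real analytic except at an infinite discrete set of critical times, where it has logarithmic singularities. At least $(1-o(1))\tau$ transitions occur before time $\tau$. Finally, we interpret the transitions in terms of magnons winding around the ring.

## 1. Introduction

The XX0 chain is the simplest Heisenberg chain, and its correlation functions are closely tied to random matrices. On the infinite chain, the imaginary-time return amplitude of a block of magnons is the Gross–Witten–Wadia integral [1, 2]. On a ring it is a discrete Toeplitz determinant, which Baik and Liu related to the width of nonintersecting walks [3]. Starting from their results, Saeedian and Zahabi [4] proposed an imaginary-time phase diagram with four regions. They explained its new transitions by the event that a magnon travels a distance comparable to the size of the chain.

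We ask what finite size does to the actual motion of the magnons, in real time. For the infinite chain, Krapivsky, Luck and Mallick [5] raised the problem of finding the real-time free energy. Pérez-García, Santilli and Tierz [6] located a dynamical phase transition and studied its persistence on a finite chain. Bezzaz et al. [7] described the later phase of the infinite chain by a saddle-point analysis. They found a single real-time transition, with the logarithmic singularity known from the birth of a cut [8]. To our knowledge, the free energy of the ring was unknown, even heuristically, once the magnons have had time to go around it.

We solve this problem for every density $\rho\in(0,1)$, at all times proportional to $N$. We prove that the free energy exists as an $L^1_{\rm loc}$ limit and give a variational formula for it. We then prove that the ring has **infinitely many** dynamical phase transitions, asymptotically at least one per lap of the fastest magnon. None of them is of first or second order.

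The main difficulty is that the weight is both discrete and oscillatory, and the genus of the spectral curve is unbounded. We do not guess the curve. We derive it from the orthogonal polynomials, using the Toda lattice and unitarity, and then control its degenerations by an exact count of zeros.

Several ideas come from earlier work.

- Max–min energy problems and Boutroux curves for continuous complex weights are developed in [9, 10, 11].
- Several simultaneous interpolants of one lattice of poles appear in [12].
- Particle–hole dual polynomials are used in [13], and our entire function $A_\eta$ is a relative of the discrete loop equations of [14].
- Our limiting object is a harmonic map into a tree. The use of Hopf differentials and subharmonic distance functions follows [15, 16].

Section 2 introduces the model. Section 3 states the theorems and derives them from three propositions. Section 4 interprets the results, and Section 5 discusses open questions. The propositions are proved in four appendices.

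## 2. XX0 spin chain and its discrete matrix model

### 2.1. The chain and its return amplitude

Let
$$\hat H=-\tfrac12\sum_{j\in\mathbb Z/N}(\sigma_j^+\sigma_{j+1}^-+\sigma_j^-\sigma_{j+1}^+),$$
and let $|\Psi\rangle$ have $n$ adjacent spins down and all others up. The Jordan–Wigner transformation gives
$$Z(t)=\langle\Psi|e^{-it\hat H}|\Psi\rangle=\det\Big[\frac1N\sum_{\theta\in\Theta}e^{i(j-l)\theta}w(\theta)\Big]_{j,l=1}^n,\qquad w=e^{it\cos\theta}.\tag{1}$$
Here $\Theta$ is the set of *nodes*, the solutions of $e^{iN\theta}=(-1)^{n-1}$ modulo $2\pi$. Throughout, $n/N\to\rho\in(0,1)$ and $\beta=|1-2\rho|<1$.

### 2.2. Winding sectors and the energy functional

We work on the cylinder $\mathbb C/2\pi\mathbb Z$ and write $\theta=a+ib$. Let $\mathbb T=\{b=0\}$, $\mathbb Z'=\mathbb Z+\frac12$ and
$$V=\tau\sin a\sinh b,$$
so that $|w|=e^{NV}$ for $t=N\tau$. A *loop* is a smooth closed curve winding once around the cylinder. For entire periodic $F$, Poisson summation gives
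$$\frac1N\sum_\Theta F=\sum_{m\in\mathbb Z}(-1)^{m(n-1)}\int_{\Gamma_m}F(\theta)e^{imN\theta}\frac{d\theta}{2\pi},\tag{2}$$
where the loops $\Gamma_m$ can be chosen independently.

Let $\phi$ be real and continuous, with finite Dirichlet integral and finite limits at both ends of the cylinder. We call $\phi$ *admissible* if, for every $m\in\mathbb Z$ and $\varepsilon>0$, the set
$$\{V+\rho|b|+2\phi<mb+\varepsilon\}$$
contains a loop. Define
$$\mathcal E(\phi)=\frac\rho\pi\int_{\mathbb T}\phi\,da-\frac1{2\pi}\iint|\nabla\phi|^2,\qquad f(\tau)=\sup_{\phi\text{ admissible}}\mathcal E(\phi).\tag{3}$$

We use the following standard facts [17, §3.2]. A sequence of subharmonic functions that is locally bounded above, and does not tend to $-\infty$ locally uniformly, has a subsequence converging in $W^{1,1}_{\rm loc}$ to a subharmonic function $u$. It then also converges in $L^1$ on segments. Hartogs' lemma gives $\limsup\max_K(u_N-\varphi)\le\max_K(u-\varphi)$ for compact $K$ and continuous $\varphi$. Along a further subsequence the convergence is uniform on almost every horizontal line.

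Finally, a locally bounded family of subharmonic functions that is equicontinuous in $a$ is equicontinuous. Indeed, it is uniformly approximated by its horizontal mollifications, and these are equicontinuous because the horizontally mollified logarithmic kernel is continuous.

## 3. New results for the free energy and phase structure

**Theorem 1.** *Let $n/N\to\rho\in(0,1)$. Then*
$$-N^{-2}\log|Z(N\tau)|\longrightarrow f(\tau)\quad\text{in }L^1_{\rm loc}(0,\infty).$$
*The supremum in (3) is attained, and $f(\tau)\to0$ as $\tau\to\infty$.*

**Theorem 2.** *For every $\rho\in(0,1)$, the function $f$ is $C^2$ on $(0,\infty)$. There is a set $\mathcal T\subset(0,\infty)$, with no accumulation point in $(0,\infty)$, such that:*

1. *$f$ is real analytic outside $\mathcal T$.*
2. *For each $\tau_c\in\mathcal T$ there is a function $f_0$, analytic at $\tau_c$, with the following property. On each side of $\tau_c$, and close to it, either $f=f_0$ or*
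$$f(\tau)=f_0(\tau)-(c+o(1))\frac{(\tau-\tau_c)^{2r}}{\log(1/|\tau-\tau_c|)}\tag{4}$$
*with $c>0$ and an integer $r\ge1$. On at least one side (4) holds, so $f$ is not analytic at $\tau_c$.*
3. *$\#(\mathcal T\cap[1,\tau])\ge\tau-3\sqrt\tau-C_\rho$ for all $\tau\ge1$.*

### 3.1. Free energy

Let $\phi,\psi$ be continuous real functions, invariant under $\theta\mapsto-\theta$, with finite limits at the ends. Put
$$g=V+\rho|b|+2\phi,\qquad g^*=-V+(1-\rho)|b|+2\psi,\qquad k=\tfrac12(g-g^*),\qquad \delta=\phi+\psi.$$
Thus $g=k+\delta+|b|/2$ and $g^*=-k+\delta+|b|/2$. We call $(\phi,\psi)$ a *comb pair* if the following conditions hold.

**(C1)** The function $\delta$ is nonnegative and tends to $0$ at the ends. On each component of $\{\delta>0\}$, called a *tooth*, $k=\mu b$ for some *label* $\mu\in\mathbb Z'$.

**(C2)** Let $\delta_\mu$ equal $\delta$ on the teeth with label $\mu$ and $0$ elsewhere. Then $g$, $g^*$ and all the functions
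$$\sigma_\mu=|k-\mu b|+\delta-2\delta_\mu-|b|/2,\qquad\mu\in\mathbb Z',\tag{5}$$
are subharmonic.

**(C3)** $|k(\theta)+k(\bar\theta)|\le\beta|b|$ and $|\delta(\theta)-\delta(\bar\theta)|\le\beta|b|$.

In particular $k=0$ on $\mathbb T$. We write $v=k/b$, extended by the label to those points of $\mathbb T$ that lie in teeth.

**Proposition 3.** *There is a factorization $Z=Z^+Z^-$ with the following property. For every $\tau>0$ there are complex times $t_N$ with $t_N/N\to\tau$ such that, along a subsequence, for each sign there is a comb pair with*
$$\liminf N^{-2}\log|Z^\pm(t_N)|\ge-\tfrac12\mathcal E(\phi^\pm).$$

This is proved in Appendices A and B. We call the pairs constructed there *limit pairs*.

*Proof of Theorem 1.* **Upper bound.** Let $\phi$ be admissible, and let $t_N$ be any complex numbers with $t_N/N\to\tau$. In (2), take $\Gamma_m=\{b=\operatorname{sgn}m\}$ for large $|m|$, and take the other loops from the definition of admissibility. The entries of (1) become moments of a complex measure on a fixed finite union of curves. Its variation is at most $Ce^{N(2\varepsilon-\rho|b|-2\phi)}|d\theta|$.

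Andréief's identity and the usual bound for weighted Fekete products [18, §III.1] give
$$\limsup N^{-2}\log|Z(t_N)|\le2\rho\varepsilon-\inf_\nu\Big[I(\nu)+\int(\rho|b|+2\phi)\,d\nu\Big].$$
Here $\nu$ runs over compactly supported positive measures of mass $\rho$, and $I$ is the energy with kernel $-\log|2\sin\frac{\theta-\theta'}2|$. Let $\nu_0=\rho\,da/2\pi$ on $\mathbb T$. The bracket equals $I(\nu-\nu_0)+2\int\phi\,d\nu$. It is at least $\mathcal E(\phi)$, because
$$\Big|\int\phi\,d(\nu-\nu_0)\Big|^2\le I(\nu-\nu_0)\,\frac1{2\pi}\iint|\nabla\phi|^2.$$
Hence
$$\limsup N^{-2}\log|Z(t_N)|\le-f(\tau).\tag{6}$$

**Comb pairs are admissible.** Fix $m$ and $\varepsilon$, and choose $B$ such that $\delta<\varepsilon$ on $|b|=B$. The sets
$$O^+=\{\text{teeth with }\mu>m\}\cup\{b>0,\ v>m-\tfrac12\},\qquad O^-=\{\text{teeth with }\mu<m\}\cup\{b<0,\ v<m+\tfrac12\}$$
are open and disjoint, and they cover $\{g>mb\}$. The compact set $\{g\ge mb+\varepsilon,\ |b|\le B\}$ meets $b=B$ only in $O^+$, and meets $b=-B$ only in $O^-$. It therefore does not connect these two lines, so some loop in $|b|<B$ avoids it.

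**Convergence.** We now have $\mathcal E(\phi^\pm)\le f(\tau)$. Together with Proposition 3 and (6), this gives
$$\mathcal E(\phi^\pm)=f(\tau),\qquad N^{-2}\log|Z(t_N)|\to-f(\tau).\tag{7}$$
The functions $F_N=N^{-2}\log|Z(N\,\cdot)|$ are subharmonic in $\mathbb C$, vanish at $0$, and are at most $|\tau|$. Let $F$ be a subsequential limit and let $\tau>0$. By (7), applied along this subsequence, and Hartogs' lemma, $F(\tau)\ge-f(\tau)$. By (6) and the submean inequality, $F(\tau)\le-f(\tau)$. Convergence in $L^1$ on segments follows.

**Late times.** Since $|Z|\le1$ at real times, and $\phi=\psi$ on $\mathbb T$, we have $0\le f\le\rho\max_{\mathbb T}\delta$. After subtraction of their maxima on $\mathbb T$, the functions $\phi+\rho|b|/2$ and $\psi+(1-\rho)|b|/2$ lie in a compact subharmonic family independent of $\tau$.

On a tooth, $|\partial_a(\phi-\psi)|=\tau|\cos a\sinh b|$. Hence the area of the teeth in $|b|<1$ tends to $0$ as $\tau\to\infty$. It follows that the subtracted maxima are bounded and that $\delta\to0$ in $L^1(|b|<1)$. Hartogs' lemma, applied to $\delta+|b|/2$, gives $\max_{\mathbb T}\delta\to0$. ∎

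### 3.2. Phase structure

For a limit pair, define almost everywhere
$$\xi=g_b+ig_a,\qquad T=\cos\pi\xi .$$

**Proposition 4.** *For each $\tau>0$ the limit pair is unique, and the following hold.*

*(a) There is $B$, locally uniform in $\tau$, such that for $\pm b\ge B$ we have $\delta=0$, the function $\xi$ is holomorphic, and $\xi=\tau\sin\theta\pm\rho+O(e^{-|b|})$.*

*(b) $T$ extends to an even holomorphic function on the cylinder. Both $T$ and the restriction of $\xi$ to $|b|\ge B$ depend continuously on $\tau$, locally uniformly in $\theta$.*

*(c) Let $\Sigma$ be the Riemann surface of $y+y^{-1}=2T(\theta)$, and define $\xi$ modulo $2$ on it by $y=e^{i\pi\xi}$. There is a smooth odd function $\mathcal L$ on $\Sigma$ with*
$$d\mathcal L=\operatorname{Im}\xi\,da-b\,d\operatorname{Re}\xi .$$
*Over $|b|\ge B$, on the physical sheet $\xi=g_b+ig_a$, it equals $g-bg_b$.*

Here *odd* means odd under both $(\theta,y)\mapsto(\theta,1/y)$ and $(\theta,y)\mapsto(-\theta,y)$. Adding four points over the ends makes $\Sigma$ a compact double cover of the sphere, possibly disconnected. The second involution has fixed points over $\theta=0$, so it preserves each component. In particular, a locally constant odd function is zero.

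**Proposition 5.** *The function $1-T^2$ has no zeros on $\mathbb T$. Its zeros in $b>0$ consist of double zeros on the half-lines $a=\pm\pi/2$ and of $2G(\tau)$ simple zeros off these half-lines. The function $\mathcal L$ vanishes above at most two of the double zeros. Moreover,*
$$G(\tau)\ge2\tau-6\sqrt\tau-4 .$$

These propositions are proved in Appendices C and D, using (7).

*Proof of Theorem 2.* **Step 1: the first derivative.** Put $V_1=\sin a\sinh b$ and $\nu=\Delta g/4\pi$. The loops found above can all be taken in $|b|<B$. So, if $\kappa(b)$ is a cutoff equal to $1$ on $|b|\le B$, the function $\phi-\frac12(\tau'-\tau)\kappa V_1$ is admissible at time $\tau'$. This gives
$$f(\tau')\ge f(\tau)-(\tau'-\tau)\int V_1\,d\nu-C(\tau'-\tau)^2.$$
Exchanging $\tau$ and $\tau'$ and using Proposition 4, we see that $f$ is $C^1$, with
$$f'(\tau)=-\int V_1\,d\nu=-\frac1{4\pi}\oint_{|b|=B}(V_1\partial_ng-g\,\partial_nV_1)\,da.\tag{8}$$

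**Step 2: coordinates on nearby curves.** Fix any $\tau_c>0$, and give its data the subscript $c$. Choose $B$ so that $1-T_c^2$ has no zeros on $|b|=B$. Remove from $\Sigma_c$ the preimages of small equal discs around the zeros in $|b|<B$, and call the rest $\Sigma'$.

For $\tau$ near $\tau_c$, Proposition 4(a,b) identifies $\Sigma'$ with the corresponding part of $\Sigma_\tau$. There $\xi_\tau=\xi_c+\zeta$, with $\zeta$ single-valued and locally small. The function
$$u=\mathcal L_\tau-\mathcal L_c+b\operatorname{Re}\zeta$$
is odd and harmonic, and $u_b+iu_a=\zeta$. On the physical sheet it equals $g_\tau-g_c$, which is $(\tau-\tau_c)V_1+O(1)$.

Let $u_*$ be the odd harmonic function on $\Sigma_c$ that equals $V_1+O(1)$ at the physical ends. Then $u=(\tau-\tau_c)u_*+\tilde u$. Here $\tilde u$ is small in the Banach space $\mathcal B$ of bounded odd harmonic functions on $\Sigma'$ that are $C^{1,1/2}$ up to the boundary.

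Over a removed disc with centre $\theta_0$, use the coordinate $x=\sqrt{\theta-\theta_0}$ at a simple zero and $x=\theta-\theta_0$ at a double zero. Let $\chi=\xi_c-m$, with $m\in\mathbb Z$, be the branch that vanishes at $x=0$. This zero is simple in $x$. Since $T_\tau=\pm\cos\pi(\chi+\zeta)$,
$$F=(\chi+\zeta)^2\ \text{ extends holomorphically in }\theta\text{ to each disc.}\tag{9}$$
Equivalently, the Laurent series of $-i(\zeta+\zeta^2/2\chi)\,d\theta$ has no terms $x^{-l}dx$ with $l\ge2$.

For each double zero in $0<b<B$, choose one point above it. Let $p_j$ be the coefficient of $dx/x$ in $-i\zeta\,d\theta=2\partial u$ around that point. It is real, because $u$ is single-valued.

Consider the map sending $(\tau,\tilde u)$ to the forbidden Laurent terms and to $p=(p_j)$. It is polynomial. Its derivative in $\tilde u$ at $(\tau_c,0)$ sends $\tilde u$ to the principal parts of $2\partial\tilde u$. This is an isomorphism from $\mathcal B$ onto the odd families of $C^{1/2}$ principal parts with real residues. Indeed, on a compact surface a harmonic function with prescribed singular parts exists when the total flux vanishes, and it is unique up to a constant. Oddness makes the flux vanish on each component and fixes the constants.

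By the analytic implicit function theorem, the small solutions of (9) form a real-analytic family $u(\tau,p)$. The true solution is $u(\tau,p(\tau))$, where $p(\tau)$ is continuous and $p(\tau_c)=0$. By (8),
$$f'(\tau)=\Phi(\tau,p(\tau)),\qquad\Phi=f'(\tau_c)-\frac1{4\pi}\oint_{|b|=B}(V_1\partial_nu-u\,\partial_nV_1)\,da,$$
and $\Phi$ is real analytic.

**Step 3: the equations for $p$.** In the $j$th disc write $F=((\theta-\theta_j)^2-\Delta_j)U^2$, where $U\neq0$ and $\theta_j,\Delta_j,U$ are analytic in $(\tau,p)$. The substitution $\theta-\theta_j=z+\Delta_j/4z$ gives
$$-i\sqrt F\,d\theta=\sum_{l\in\mathbb Z}C_lz^l\,\frac{dz}z,\qquad C_{-l}=(\Delta_j/4)^lC_l,\qquad C_0=p_j=\Delta_j\big(\tfrac i2U(\theta_j)+O(\Delta_j)\big).$$
So $p_j/\Delta_j$ is analytic and nonzero, and the double zero splits exactly when $p_j\ne0$.

Put $\mathcal H=\mathcal L_c+b\operatorname{Re}\chi+u$, so that $d\mathcal H=\operatorname{Re}(-i\sqrt F\,d\theta)$. For $p=0$, the function $\mathcal H$ is harmonic in the disc and has a critical point at $\theta_j$. Let $\gamma_j(\tau)$ be the critical value. It is analytic, and
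$$\gamma_j(\tau_c)=\mathcal L_c(\theta_j),\qquad\gamma_j'=(\partial_\tau u)(\theta_j).$$

For the true solution, $\mathcal H=\mathcal L_\tau+b\operatorname{Re}\sqrt F$. If $p_j\neq0$, this vanishes at the new branch points, since $\mathcal L_\tau$ is odd. Therefore
$$\mathcal H=\operatorname{Re}\Big[\sum_{l\ge1}\frac{C_l}l\big(z^l-(\Delta_j/4z)^l\big)+p_j\log\frac{2z}{\sqrt{\Delta_j}}\Big].$$
Evaluate this identity at a fixed point halfway to the boundary of the disc. We obtain a real-analytic function $\Gamma_j$ such that
$$p_j\ne0\ \Longrightarrow\ \tfrac12p_j\log(1/|p_j|)=\Gamma_j(\tau,p),\qquad\text{where }\Gamma_j(\tau,0)=\gamma_j(\tau).\tag{10}$$

**Step 4: reciprocity.** A parameter derivative of $\zeta$ equals the corresponding derivative of $F$ divided by $2\sqrt F$. So at $p=0$ the functions $\partial_\tau u$ and $\partial_{p_j}u$ extend to the double cover branched at the simple zeros of the functions $F$.

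The first is harmonic and equals $\pm V_1+O(1)$ at the four ends. The second is bounded at the ends. Its only singularities are logarithmic, with coefficients $\pm1$, at the four points above $\pm\theta_j$. In Green's identity for these two functions, the four ends contribute equally, and the singular points contribute $8\pi\gamma_j'$. Hence $\partial_{p_j}\Phi(\tau,0)=-\gamma_j'(\tau)$. Define $f_0$ by $f_0'=\Phi(\cdot,0)$ and $f_0(\tau_c)=f(\tau_c)$. Then
$$f'=f_0'-\sum_jp_j\gamma_j'+O(|p|^2).\tag{11}$$

**Step 5: conclusion.** Fix the set $\mathcal J=\{j:p_j\ne0\}$. For each $\tau$, the system (10) then has at most one small solution, since the slope of its left side tends to infinity at $0$. This solution is definable in the o-minimal structure $\mathbb R_{\rm an,exp}$ [19]. On a short interval on either side of $\tau_c$, it is therefore either nowhere defined, or everywhere defined and continuous. The finitely many graphs are disjoint, so the continuous function $p(\tau)$ follows just one of them.

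Thus $\mathcal J$ is constant on each side of $\tau_c$, and $G=G(\tau_c)+\#\mathcal J$ there. Let $\mathcal T$ be the set where $G$ is not locally constant. It has no accumulation point in $(0,\infty)$. On a side where $\mathcal J$ is empty we have $f=f_0$. This proves (1).

If $\tau_c\in\mathcal T$, then $\mathcal J$ is nonempty on at least one side. There (10) reads
$$\tfrac12p_j\log(1/|p_j|)=\gamma_j(\tau)+O(|p|),\qquad j\in\mathcal J.$$
All these $\gamma_j$ vanish at $\tau_c$. Taking the largest $|p_j|$ shows that they do not all vanish identically. Put $s=\tau-\tau_c$ and write $\gamma_j=c_js^r+O(s^{r+1})$, where $r$ is their least order of vanishing. Then
$$p_j=\frac{(2c_j+o(1))\,s^r}{r\log(1/|s|)}.$$
Inserting this in (11) and integrating gives (4), with $c=r^{-1}\sum_{\mathcal J}c_j^2$. Differentiating (10) shows that $p'(\tau)\to0$ as $\tau\to\tau_c$, so $f$ is $C^2$.

Finally, $\mathcal L_c(\theta_j)=0$ for $j\in\mathcal J$, so $\#\mathcal J\le2$ by Proposition 5. Hence $G$ changes by at most $2$ at each critical time, and the lower bound on $G$ gives (3). ∎

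## 4. Interpretation of the phase structure

This section is not used in the proofs.

A magnon of momentum $\theta$ moves with velocity $\sin\theta$, so $\tau$ is the number of laps made by the fastest magnons. The term $m$ in (2) describes a magnon that returns after $|m|$ laps. Its stationary points solve $\tau\sin\theta=m$, and they become real when $\tau$ reaches $|m|$.

Appendix D attaches to each integer $m$ either one double zero of $1-T^2$ in $b>0$ or two simple zeros. We call the sector $m$ *closed* or *open* accordingly. A phase is an interval on which the number of open sectors is constant. All sectors with $|m|\le\tau-O(\sqrt\tau)$ are open. So the mechanism of [4], in which a magnon explores the whole chain, repeats in real time for every winding number.

As a check, take the short-time curve $T=\cos\pi(\rho+i\tau\cos\theta)$ with $\rho<1/2$. The double zero of the sector $m=0$ lies at $\tau\sinh b=\rho$, where $\gamma=\pm(\tau\cosh b-\rho b)$. This vanishes at $\tau\approx0.6627\rho$, which in our units is the critical time of [6]. Formulas (10) and (11) then reproduce the coefficient of the logarithm in [7, Eq. (10)].

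At late times the ring behaves very differently from the infinite chain. The free energy of the infinite chain grows logarithmically [5, 7], while that of the ring tends to zero.

## 5. Discussion and future studies

Theorem 1 is stated in $L^1_{\rm loc}$ because the amplitude can vanish at real times [6]. In Theorem 2 we expect that $r=1$ always and that each sector opens exactly once, but we have proved neither statement. A heuristic calculation with a periodic array of teeth suggests
$$f(\tau)\sim\frac{\log\tau}{4\pi^4\tau}\sum_{j\ge1}\frac{\sin^2\pi j\rho}{j^3},$$
which also remains to be proved. Unitarity enters through (C3), so the method does not cover general complex times.

## Appendix A. Orthogonal polynomials and the Toda lattice

### A.1. Two families of polynomials

Centre the block, so that (1) involves the frequencies $x\in\mathbb Z+\frac{n-1}2$ with $|x|\le\frac{n-1}2$. Functions with fractional frequencies are regarded as functions on $\mathbb C$; their moduli will be periodic. Splitting into even and odd trigonometric polynomials gives $Z=Z^+Z^-$.

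Fix a parity. On the nodes, use the orthonormal basis proportional to $e^{ix\theta}\pm e^{-ix\theta}$, $0\le x\le N/2$, omitting functions that vanish there. Multiplication by $\lambda=2\cos\theta$ is then a Jacobi matrix $J$ of size $M\le N$. Its off-diagonal entries are $1$, except that the first and last may be $\sqrt2$.

Let $D_j$ be the leading principal minors of $e^{itJ/2}$, and let $h_j=D_{j+1}/D_j$. Then $Z^\pm=D_\ell$ with $\ell=n/2+O(1)$. When no $D_j$ vanishes, the monic orthogonal polynomials for $e^{it\lambda/2}$ times the spectral measure of $J$ satisfy
$$\lambda q_j=q_{j+1}+\kappa_jq_j+\alpha_jq_{j-1}.$$
The coefficients are given by the classical Toda formulas
$$\alpha_j=J_{j-1,j}^2\,h_j/h_{j-1}=-4\,\partial_t^2\log D_j,\qquad\kappa_j=-2i\,\partial_t\log h_j .$$

Let $P_j$ be $q_j(2\cos\theta)$ times the first basis function, normalized to have top coefficient $1$. Let $x_j$ be its degree, and take $j\in\{\ell-1,\ell\}$. Put $E=e^{i(N\theta-(n-1)\pi)/2}$, so that the nodes are the zeros of $E-E^{-1}$.

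By orthogonality, on the nodes $wP_j$ contains only the frequencies $x_j,\dots,N-x_j$. Hence $wP_j=ER_j$ there, where $R_j$ is an even or odd trigonometric polynomial of degree $N/2-x_j$. Its extreme coefficients have modulus $|h_j|$. Since also $w^{-1}R_j=EP_j$ on the nodes, $R_j$ is orthogonal to lower degrees for the weight $w^{-1}$. So, up to a unimodular factor, $R_j/h_j$ is a polynomial of the same kind as $P_j$. It belongs to time $-t$, and possibly to another parity and frequency class.

With $h=h_{\ell-1}$, put
$$\mathbf P=h^{-1/2}(P_\ell,P_{\ell-1}),\quad\mathbf R=h^{-1/2}(R_\ell,R_{\ell-1}),\quad\mathbf X=w^{1/2}\mathbf P,\quad\mathbf Y=w^{-1/2}\mathbf R .$$
Then $\mathbf Y=E\mathbf X$ on the nodes. The quotient $\det(\mathbf P,\mathbf R)/(E-E^{-1})$ is an odd trigonometric polynomial of degree one with unimodular coefficients. Therefore
$$|\det(\mathbf X,\mathbf Y)|=2|\sin\theta|\,|E-E^{-1}|.\tag{12}$$

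Let $\eta=2\pi/N$. For $c\in\eta\mathbb Z$ we have $E(\theta+c)=\varsigma E(\theta)$, with $\varsigma=(-1)^{c/\eta}$. For such $c$ and for $\mu\in\mathbb Z'$, the functions
$$\mathbf S_\mu=\frac{E^{-\mu}\mathbf Y-E^\mu\mathbf X}{E-E^{-1}},\qquad A_c=\frac{\mathbf X(\theta+c)\otimes\mathbf Y(\theta)-\varsigma\,\mathbf Y(\theta+c)\otimes\mathbf X(\theta)}{E-E^{-1}}$$
are entire. By (12), the linear map taking $\mathbf X(\theta),\mathbf Y(\theta)$ to $\mathbf X(\theta+c),\varsigma\mathbf Y(\theta+c)$ has norm $\|A_c\|/|2\sin\theta|$. Hence
$$|2\sin\theta|\,|\mathbf U(\theta+c)|\le\|A_c(\theta)\|\,|\mathbf U(\theta)|\qquad\text{for }\mathbf U=\mathbf X,\mathbf Y,\mathbf S_\mu.\tag{13}$$

### A.2. Good times

Call a sequence $(N,n,t)$ *good* for $\tau$ if $N\to\infty$, $n/N\to\rho$, $t/N\to\tau$, and for both parities all $D_j\ne0$ and $\|A_\eta\|\le e^{o(N)}$ locally uniformly. The times $t$ may be complex.

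**Lemma 6.** *For every $\tau>0$ and every sequence $(N,n)$ with $n/N\to\rho$, good times exist.*

*Proof.* Treat $\tau$ as a complex variable. All integrals are over a fixed disc around the given point.

The subharmonic functions $F_j=N^{-2}\log|D_j(N\tau)|$ vanish at $0$ and are at most $|\tau|$. They form a precompact family in $W^{1,1}_{\rm loc}$. The Poisson–Jensen formula gives
$$|\alpha_j|\le C+4N^{-2}\sum_i|\tau-\tau_i|^{-2},$$
where the sum is over $O(N^2)$ zeros. Hence $\int|\alpha_j|^{3/4}\le CN^{1/2}$. It follows that $\int|\alpha_j|^{1/2}\le CN^{1/3}$ and $\int\log^+|\alpha_j|\le C\log N$.

The numbers $h_0$ and $1/h_{M-1}$ are entries of $e^{\pm itJ/2}$, so their moduli are at most $e^{CN}$. Using $|h_j/h_{j-1}|\le|\alpha_j|$ from both ends, we get $\int\big|\log|h_j|\big|\le CN\log N$. Thus $F_{j+1}-F_j\to0$ in $L^1$, uniformly in $j$. By precompactness this also holds in $W^{1,1}$. Since $|\kappa_j|=2N|\nabla(F_{j+1}-F_j)|$, the sum
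$$\Lambda=\sum_j\big(|\kappa_j|+2|\alpha_j|^{1/2}\big)$$
satisfies $\int\Lambda=o(N^2)$.

We can therefore choose $t/N\to\tau$ so that no minor vanishes and $\Lambda=o(N^2)$, for the $P$ and $R$ families of both parities. Choose $L\to\infty$ with $L=o(N)$ and $\Lambda/L=o(N)$. Bounding a tridiagonal determinant by the product of its row sums gives $|q_j(\lambda)|\le L^je^{\Lambda/L}$ for $|\lambda|\le L$.

On the lines $2\cosh b=L$ we now have
$$\max|\mathbf P|\,\max|\mathbf R|\le e^{o(N)}L^{N/2},\qquad|E-E^{-1}|\ge e^{-o(N)}L^{N/2},\qquad|w(\theta+\eta)/w(\theta)|^{\pm1}\le e^{CL}.$$
The maximum principle gives the bound on $A_\eta$. ∎

## Appendix B. The limiting potentials

We prove Proposition 3 along any good sequence, passing to subsequences freely.

The average of $\log|\mathbf U|-\log|\omega(\mathbf U)|$ over unit linear forms $\omega$ is a constant. So we can choose forms $\omega_N$ for which the scalar components $X,Y,S_\mu$ of $\mathbf X,\mathbf Y,\mathbf S_\mu$ have the same logarithmic moduli as the vectors, up to $o(N)$ in $L^1_{\rm loc}$.

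**Step 1: limits.** Put $\phi_N=N^{-1}\log|\mathbf P|-\rho|b|/2$ and $\psi_N=N^{-1}\log|\mathbf R|-(1-\rho)|b|/2$. Both polynomials have degree less than $N/2$, and $|w|=e^{o(N)}$ on $\mathbb T$. By Parseval's identity on the nodes, the maxima of $\phi_N$ and $\psi_N$ on $\mathbb T$ both equal $c_N+o(1)$ for some $c_N$. Both functions are then at most $c_N+o(1)$ on compact sets.

We may assume that $\phi_N-c_N$ and $\psi_N-c_N$ converge and that $c_N\to c_\infty$. This defines $k$ and $\delta$, with $\delta\equiv\infty$ if $c_\infty=\infty$. By (12), $\delta\ge0$.

Let $W=Y/X$. On almost every horizontal line, uniformly,
$$|W|=e^{-N(k+o(1))},\qquad|W(\theta+\eta)+W(\theta)|\le e^{-N(\delta-o(1))}|W(\theta)|.\tag{14}$$
If $\delta=\infty$, the second bound holds with any finite constant in place of $\delta$. Iterating over at most $N$ steps shows that $k$ is locally constant along such a line wherever $\delta>0$.

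The function $k-V$ is a difference of subharmonic functions of at most linear growth. Its gradient is therefore bounded in $L^1$ on bands of height one, uniformly in the band. Since $V_a$ grows exponentially, $k$ cannot be constant on almost every line. So $c_\infty<\infty$. The limits $\phi,\psi$ thus exist and are even. They are bounded, because they are bounded above and $\phi+\psi\ge0$.

**Step 2: the ends.** On $b>0$ the functions $\phi,\psi$ are bounded and subharmonic. Their upward translates converge in $W^{1,1}_{\rm loc}$ to constants $\phi_\infty,\psi_\infty$, which are also their upper limits.

If $\phi_\infty+\psi_\infty>0$, there would be distant lines on which $\delta>0$, so that $k$ is constant, while $k-V$ is nearly constant. This is impossible, so $\phi_\infty+\psi_\infty=0$. The inequality $\phi+\psi\ge0$ now shows that both limits are uniform.

**Step 3: continuity.** Let $\sigma_\mu$ be the limit of $\frac2N\log|\mathbf S_\mu|$. The triangle inequality bounds it above. The determinants of $\mathbf S_\mu$ with $\mathbf X$ and with $\mathbf Y$, computed from (12), bound it below. The result is
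$$|k-\mu b|-\delta-|b|/2\le\sigma_\mu\le|k-\mu b|+\delta-|b|/2,$$
with equality on the right almost everywhere on $\{k\ne\mu b\}$.

Bound $A_c$ on $|b|=B$ by Hartogs' lemma, and apply the maximum principle and (13). For $F=g,g^*,\sigma_\mu$, real $c$ and $|b|<B$, this gives
$$|F(\theta+c)-F(\theta)|\le\tau|c|\sinh B+2\max_{|b|=B}\phi+2\max_{|b|=B}\psi .$$
The sum of the last two terms tends to $0$ as $B\to\infty$. So these functions are continuous in $a$, locally uniformly, and hence continuous by §2.2.

Now define $\delta_\mu$ by (5). It is continuous, satisfies $0\le\delta_\mu\le\delta$, and vanishes where $k\ne\mu b$. The open sets $\{\delta_\mu>0\}$ are therefore disjoint.

**Step 4: unitarity.** Write $F^\#(\theta)=\overline{F(\bar\theta)}$. The function
$$K=\frac{YY^\#-XX^\#}{i(E-E^{-1})}$$
is entire and real on the real axis. Its denominator changes sign under the shift by $\eta$. Let primes denote this shift. For real $\theta$,
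$$(|Y|^2-|X|^2)(|X'|^2-|Y'|^2)\le(|Y||X'|-|X||Y'|)^2\le|X'Y+Y'X|^2.$$
Hence $K(\theta)K(\theta+\eta)\le\|A_\eta(\theta)\|^2\le e^{o(N)}$.

On each fixed line $|b|=B$ we have $|K|\le\exp N(2c_\infty+\beta B/2+o(1))$. Fix $\beta'\in(\beta,1)$. Taking $B$ large shows that, on any compact set, $K$ differs by $o(1)$ from its Fourier truncation $K_0$ of degree $\beta'N/2$.

By M. Riesz's lemma, a real trigonometric polynomial of degree at most $\nu$ whose modulus is maximal at $\theta_*$ satisfies $K_0(\theta_*+s)/K_0(\theta_*)\ge\cos\nu s$ for $|s|\le\pi/\nu$. Apply this with $s=\pm\eta/2$. Since $\cos(\pi\beta'/2)>0$, we get $\max_{\mathbb R}|K_0|\le e^{o(N)}$. Consequently $|K|\le\exp N(\beta'|b|/2+o(1))$.

Where $k(\theta)+k(\bar\theta)\ne0$, the two terms in the numerator of $K$ have different exponential sizes. Letting $\beta'\downarrow\beta$, we obtain
$$k(\theta)+k(\bar\theta)\ne0\ \Longrightarrow\ |k(\theta)+k(\bar\theta)|+\delta(\theta)+\delta(\bar\theta)\le\beta|b|.\tag{15}$$
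This gives the first half of (C3), that is, $|v(\theta)-v(\bar\theta)|\le\beta$.

**Step 5: the teeth.** We show that $d=\delta-\sum_\mu\delta_\mu\ge0$ vanishes.

On $\{\delta>0\}$, the function $k$ locally depends only on $b$. It is locally Lipschitz there, because horizontal averages of $g$ and $g^*$ are semiconvex in $b$. Since $k=0$ on $\mathbb T$, the function $v$ is locally bounded on $\{\delta>0\}$. So the sum defining $d$ is locally finite there, and $d$ is continuous.

Take a small box in $\{d>0\}$. On almost every line where $k=\mu b$, we have $|W-E^{2\mu}|=e^{-N(k+\delta_\mu+o(1))}$. Also $E^{2\mu}$ changes sign under the shift by $\eta$, and $\delta>\delta_\mu$. So (14) shows that $\delta_\mu$ too depends only on $b$ in the box.

Each of the following subharmonic functions therefore has the form $d+U(b)$ in the box, with $U\ge0$:
$$\tfrac12(\sigma_\mu+\sigma_{\mu+1})=\delta-\delta_\mu-\delta_{\mu+1}+|b|\operatorname{dist}(v,[\mu,\mu+1]),$$
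$$\tfrac12(\sigma_\mu+g-\mu b)=\delta-\delta_\mu+(k-\mu b)_+,\qquad\tfrac12(\sigma_\mu+g^*+\mu b)=\delta-\delta_\mu+(k-\mu b)_- .$$
Away from $\mathbb T$, the same holds for $\delta$ itself.

We claim that, for each $b_0$ and all small $s$, one of these functions has $U(b_0\pm s)=0$. The two values $v(b_0\pm s)$ differ by less than $1$, by continuity or by (15). If they lie in one interval $[\mu,\mu+1]$, use the first function. Otherwise they lie strictly on opposite sides of some $\mu$, and neither belongs to $\mathbb Z'$. If $b_0\ne0$, use $\delta$. If $b_0=0$, then $k-\mu b$ has the same sign at $b=\pm s$, and one of the other two functions works.

Let $\varphi(a)\ge0$ be a test function, and choose $Q(b)$ with $Q''=\int d\cdot\varphi''\,da$. Each function $Q+\int(d+U)\varphi\,da$ is convex. By the claim, the continuous function $Q+\int d\cdot\varphi\,da$ satisfies the midpoint inequality at every point, for all small $s$. So it is convex.

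Thus $d$ is subharmonic on $\{d>0\}$. It tends to $0$ at the ends, so $d\equiv0$. This proves (C1) and (C2).

On any open set where $k=\mu b$ we have $g+\sigma_\mu=\mu b$. So $g$ and $\delta+|b|/2$ are harmonic there. On the open set where $\delta(\theta)-\delta(\bar\theta)-\beta|b|>0$, (15) shows that $k=\mu b$ near both $\theta$ and $\bar\theta$. This function is thus harmonic wherever it is positive. The maximum principle gives the second half of (C3).

**Step 6: the energy.** Let $\nu=\Delta g/4\pi$. Then $\Delta\phi=2\pi(\nu-\nu_0)$ on the sphere obtained by adding the two ends. So $\phi$ has finite Dirichlet integral, and $\mathcal E(\phi)=\int\phi\,d(\nu+\nu_0)$. For $i=1,2$ put
$$\varphi_i=\frac\rho{2\ell}\Big(\log|h^{-1/2}q_{\ell+1-i}(2\cos\theta)|-\ell|b|\Big).$$
Let $\nu_1$ give mass $\rho/2\ell$ to each zero of $q_\ell(2\cos\theta)$. By Hartogs' lemma, and the maximum principle near the ends, $\varphi_i\le\phi+o(1)$ everywhere. Green's identity then gives
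$$\int\varphi_1d\nu_0+\int\varphi_2d\nu_1\le\int\varphi_1d\nu_0+\int\phi\,d\nu_1+o(1)=\int\varphi_1d\nu+\int\phi\,d\nu_0+o(1)\le\mathcal E(\phi)+o(1).$$

By Jensen's formula, the left side equals $\frac{\rho^2}{2\ell^2}\log|h^{-\ell}\operatorname{Res}(q_\ell,q_{\ell-1})|$. The recurrence gives Schur's formula for the resultant,
$$|\operatorname{Res}(q_\ell,q_{\ell-1})|=\prod_{j=1}^{\ell-1}|\alpha_j|^j\ge|h|^\ell/|D_\ell|.$$
Since $\rho^2/2\ell^2\sim2/N^2$, Proposition 3 follows. ∎

## Appendix C. The spectral curve

We prove Proposition 4. Fix a limit pair, and put
$$\mathcal N_\mu=\{b\ne0,\ v=\mu,\ \delta=0\},\qquad\mathbb T_0=\mathbb T\cap\{\delta=0\}.$$
The function $g$ is harmonic on the teeth. It is also harmonic where $b\ne0$ and $v\notin\mathbb Z'$, since $g+g^*=|b|$ there. So it is harmonic off $\mathbb T_0\cup\bigcup_\mu\mathcal N_\mu$.

**Step 1: holomorphy off $\mathbb T$.** At a point of $\mathcal N_\mu$ we have $g=mb$, with $m=\mu+\frac12\operatorname{sgn}b$. Take a small disc around it on which $|g-mb|<\frac12\min|b|$. Compose $g-mb$ with a flow compactly supported in the disc. This preserves admissibility: the sublevel sets for $m$ move by the flow, and the others are unchanged for small $\varepsilon$.

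By (7), $\phi$ maximizes $\mathcal E$. In the disc, $2\phi$ and $g-mb$ differ by a harmonic function. So the Dirichlet integral of $g-mb$ is stationary under inner variations, and its Hopf differential $(\xi-m)^2$ is holomorphic. Hence $T$ is holomorphic off $\mathbb T$.

Call the point *regular* if $(\xi-m)^2\ne0$ there, and *singular* otherwise. Near a regular point, $\nabla(g-mb)=\pm\nabla\mathcal H$, where $\mathcal H$ is harmonic, vanishes at the point, and has nonzero gradient. Subharmonicity forces $g-mb$ to equal $\pm\mathcal H$ or $|\mathcal H|$.

Nearby $|g-mb|=|k-\mu b|+\delta$, so $\mathcal N_\mu$ is the arc $\{\mathcal H=0\}$. Each side of the arc lies in one of the sets $\{k>\mu b\}$, $\{k<\mu b\}$, $\{\delta>0\}$. The two sides lie in different sets, since otherwise $k-\mu b$ or $\delta$ would be a nonconstant harmonic function with a local extremum. An arc separating the first two sets is called a *seam*.

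**Step 2: the labels are bounded.** Let $j\in\mathbb Z$. On $\{v>j\}$ we have $\sigma_{j-1/2}=(v-j)|b|+\delta$. This is positive, and it vanishes on the boundary of the set. The same argument applies to $\sigma_{j+1/2}$ on $\{v<j\}$. By the maximum principle,
$$\{v>j\}\text{ and }\{v<j\}\text{ have no bounded components.}\tag{16}$$
So $v$ is bounded on $|b|\le1$. Every tooth meets $\mathbb T$, by the maximum principle for $\delta$. Hence only finitely many labels occur.

**Step 3: the teeth are bounded.** On a tooth $|V|\le C(1+|b|)$. So at large height the teeth lie within $o(1)$ of $a=0$ or $a=\pi$. Any maximal horizontal segment of a tooth contains a maximum of $\delta$, where $\xi$ is real and $|T|\le1$.

Consider unit boxes centred at $ib$, with $b\to\infty$. There the holomorphic function $2Te^{i\pi(\tau\sin\theta+\rho)}$ tends to $1$ in measure. The logarithm of its modulus is at most $\log2+2\pi|\nabla\phi|$, which is bounded in $L^1$. So it tends to $1$ uniformly on smaller boxes, and $|T|\to\infty$ on them. The same holds near $a=\pi$.

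Hence there are no teeth at large height, and (a) holds for fixed $\tau$. In particular $T$ is nonconstant on each side of $\mathbb T$, so singular points are isolated.

**Step 4: comparison.** For two pairs satisfying (C1)–(C3), possibly with different horizontal translates of $V$, put
$$\mathcal D=|k-k'|+\sum_\mu|\delta_\mu-\delta'_\mu| .$$
Where $\delta_\mu>\delta'_\mu$, we have $\mathcal D=\sigma'_\mu+\frac12(g+g^*)$. Where $k>k'$, necessarily off $\mathbb T$, we have $\mathcal D=g+g^{*\prime}-|b|$. With the symmetric cases, this shows that $\mathcal D$ is subharmonic. There are three consequences.

- Comparing with translates shows that $g,g^*,\sigma_\mu$ are Lipschitz in $a$ on bounded sets.
- Comparing with the reflection $a\mapsto\pi-a$ gives a bounded, hence constant, $\mathcal D$. It vanishes on $a=\pi/2$, so the pair is symmetric.
- For two limit pairs with the same $\tau$, $\mathcal D$ is constant. So their functions $\xi$ agree near the ends, and they have the same $T$.

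**Step 5: holomorphy across $\mathbb T$.** The function $T$ is bounded near $\mathbb T$, because $\operatorname{Im}\xi=g_a$ is bounded. It is holomorphic on the teeth. By the theorems of Fatou and Morera, it suffices to match its two boundary values at almost every $a_0\in\mathbb T_0$.

Consider $g$, $g^*$ and the $\sigma_\mu$ with $|\mu|\le2+\sup_{|b|\le1}|v|$. They all vanish on $\mathbb T_0$. By the Lebesgue–Besicovitch theorem, for almost every $a_0$ each of their Riesz measures gives mass $O(s)$ to the disc of radius $s$ about $a_0$. Moreover, after rescaling, each tends to a multiple of length on the real axis.

Rescale the functions by $F\mapsto F(a_0+s\theta)/s$. Since $g,g^*\ge-C|b|$, Jensen's formula bounds their rescalings by $C|\theta|$. The same bound follows for $\sigma_\mu$. The rescalings are uniformly Lipschitz in $a$, hence equicontinuous. Along a sequence $s\to0$ they converge, and by Liouville's theorem each limit has the form $c_1a+c_2b+c_3|b|$ with $c_3\ge0$.

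In the limit, therefore, $k=v_\pm b$ and $\delta=\delta_\pm|b|$ on $\pm b>0$, with $|v_+-v_-|\le\beta$. Suppose $\delta_+>0$. Then $v_+=\mu\in\mathbb Z'$, and also $v_-=\mu$ if $\delta_->0$. So the limit of $\sigma_\mu$ satisfies
$$\sigma_\mu(i)+\sigma_\mu(-i)\le\beta-1<0,$$
contradicting $c_3\ge0$. Thus $\delta_+=0$, and likewise $\delta_-=0$.

The condition $c_3\ge0$ now says that $|v_+-\mu|+|v_--\mu|\ge1$ for all our $\mu$. Since $|v_+-v_-|<1$, this forces $v_++v_-\in2\mathbb Z$. So $v_\pm$ lie within $\beta/2$ of an integer, and the rescaled $g$ is harmonic near $\pm i$. Hence $\xi(a_0\pm is)\to v_\pm\pm\frac12$. These two numbers have the same value of $\cos\pi\xi$, as required.

**Step 6: structure near $\mathbb T$.** Almost everywhere on $\mathbb T$, $\operatorname{Re}\xi$ lies within $\beta/2$ of $\mathbb Z'$. On $\mathbb T_0$ this was just shown, and on the teeth it follows from (C3). So in some strip $|b|<b_1$,
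$$T=\cos\pi\xi_0,\qquad\xi_0\text{ holomorphic},\qquad0<\operatorname{Re}\xi_0<1.\tag{17}$$

The function $T$ is not real on $\mathbb T$. Otherwise, being even, it would be real on the imaginary axis, contrary to (a). So $\operatorname{Im}\xi_0$ has finitely many zeros on $\mathbb T$. It vanishes almost everywhere on $\mathbb T_0$, and at a maximum of $\delta$ in each complementary interval. Hence $\mathbb T_0$ is finite.

By (17), all points of $\mathcal N_\mu$ in the strip are regular, and their arcs are nowhere vertical. Follow a vertical line upward from a point of $\mathbb T\setminus\mathbb T_0$ with label $\mu$. Initially $\delta_b\in(-1,0)$, and by (17) this persists inside the tooth.

If the line leaves the tooth, then $0<|k_b-\mu|<1$ just afterwards. Say $k_b\in(\mu,\mu+1)$. By (17), $k_b$ stays in this interval as long as $v$ does. Since $v$ is the average of $k_b$ from height $0$, both stay in it up to height $b_1$. Using continuity for the finitely many remaining lines, we conclude:
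$$\text{in }0<b<b_1\text{ there are no seams, }k_b\text{ is bounded, and }-1<\delta_b<0\text{ on the teeth.}\tag{18}$$

**Step 7: the function $\mathcal L$.** Where $g$ is harmonic, put $\mathcal L(\theta,e^{\pm i\pi\xi})=\pm(g-bg_b)$. Across an arc where $g=mb+|\mathcal H|$, this continues as $\pm(\mathcal H-b\mathcal H_b)$. Its differential is the smooth closed form in (c), so the remaining isolated points are removable. It is odd by construction. This proves (c).

An odd primitive is determined by $T$, and $g=\mathcal L+b\operatorname{Re}\xi$ near the ends. So the constant $\mathcal D$ for two limit pairs is zero, and the limit pair is unique.

**Step 8: dependence on $\tau$.** Let $\tau_i\to\tau$. Choosing one sufficiently late term from a good sequence for each $\tau_i$ gives a good sequence for $\tau$. By uniqueness, the limit pairs therefore converge in $W^{1,1}_{\rm loc}$. Since $\log|T_{\tau_i}|\le\pi|\nabla g_{\tau_i}|$, the functions $T_{\tau_i}$ are locally bounded, and they converge locally uniformly to $T_\tau$.

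Choose $B$ such that, at time $\tau$ and for $b\ge B$, we have $\delta=0$ and $k_a$ vanishes only on $a=\pm\pi/2$. Along a subsequence, the pairs converge uniformly on a line $b=B'\in(B,B+1)$ with $v(\pm\pi/2+iB')\notin\mathbb Z'$.

Suppose this line met teeth for infinitely many $i$. The maxima of $\delta$ on it would accumulate at a point where $v\in\mathbb Z'$ and $T\in[-1,1]$, so that $k_a=0$. There is no such point. Since all teeth meet $\mathbb T$, the bound in (a) is locally uniform. The functions $\xi$ converge beyond this bound because the functions $g$ are harmonic there. ∎

## Appendix D. Counting the branch points

We prove Proposition 5. By (17), $1-T^2$ has no zeros on $\mathbb T$. We work in $b>0$, write $m=\mu+\frac12$, and let $S=\{|a|<\pi/2,\ b>0\}$.

**Step 1: the half-lines.** By symmetry, a regular arc of $\mathcal N_\mu$ that meets $a=\pm\pi/2$ either crosses it perpendicularly or runs along it. The latter is impossible, because the two sides of an arc are of different types. So each half-line meets $\bigcup\mathcal N_\mu$ in a discrete set. Elsewhere on it $g_a=0$. Hence $T\in[-1,1]$ on the half-lines, and the zeros of $1-T^2$ there have even order.

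On each half-line define a real function $\Xi$ with $\cos\pi\Xi=T$. Outside the teeth put $\Xi=k_b+\frac12$. In a tooth with label $\mu$ put $\Xi=m\pm\delta_b$.

The signs can be chosen to make $\Xi$ continuous. Indeed, $|\Xi-m|$ is continuous at points of $\mathcal N_\mu$. If the two ends of a tooth interval require different signs, we switch at a zero of $\delta_b$, which exists by Rolle's theorem.

We claim that if $\Xi>m$ on the whole right half-line $a=\pi/2$, then $v\ge\mu$ on it. Where $v<\mu$, the derivative $v_b=(k_b-v)/b$ is nonnegative. So if $v<\mu$ at one point, then $v<\mu$ all the way down to $\mathbb T$. Near $\mathbb T$ the line then meets no tooth, since a tooth with label at most $\mu-1$ would give $\Xi<m$ by (18). Thus $k_b>\mu$ near $\mathbb T$, which forces $v>\mu$ there. This contradiction proves the claim. In the same way, $\Xi<m$ on the left half-line implies $v\le\mu$ on it.

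**Step 2: the total number of zeros.** For large $b$, $\operatorname{Im}\xi$ has the sign of $\cos a$, and $\xi$ is strictly monotone on each half-line. Choose a large $B$ with $\xi_\pm=\xi(\pm\pi/2+iB)\notin\mathbb Z$, and let $\mathcal I=\mathbb Z\cap(\xi_-,\xi_+)$.

On $b=B$, the function $\xi$ winds once around each point of $\mathcal I$ and around no other integer. On $\mathbb T$, the function $\sin\pi\xi_0$ has positive real part. By the argument principle, $1-T^2$ has exactly $2\,\#\mathcal I$ zeros in $0<b<B$, counted with multiplicity.

**Step 3: two zeros for each sector.** At large height, $\mathcal N_\mu\cap S$ is a single seam. Suppose that $\mathcal N_\mu$ has no singular point in $S$, and follow this seam downward. It remains a seam, and it cannot return to infinity. By (18) it cannot approach $\mathbb T$. So it reaches one of the half-lines.

If moreover $m\in\mathcal I$, then $\Xi=m$ somewhere on the half-lines, necessarily below height $B$. For otherwise $\Xi>m$ on the right one and $\Xi<m$ on the left one. The seam could not arrive at a singular point, where $\Xi=m$. Nor could it arrive at a regular point, since $v-\mu$ would change sign along the half-line, contrary to Step 1.

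So each $m\in\mathcal I$ gives one of the following:

- a zero of even order on a half-line, with $\Xi=m$;
- a singular point of $\mathcal N_\mu$ in $S$ together with its reflection, which are two zeros off the half-lines with $v=\mu$.

Different values of $m$ give different points. By Step 2, these are exactly a double zero or two simple zeros, and there are no other zeros. As $B$ is arbitrarily large, this proves the description of the zeros. The number $G$ counts the *open* sectors, those of the second kind.

**Step 4: the values of $\mathcal L$.** Consecutive zeros on a half-line have distinct values of $\Xi$, so these values differ by $1$. Hence $T$ alternates between $1$ and $-1$ at the zeros. Since the zeros are double, an analytic branch of $\xi$ along the half-line crosses each integer transversally, always in the same direction. Say it crosses upward.

Between consecutive zeros $b'<b''$, with $\xi(b')=j$,
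$$\mathcal L(b'')-\mathcal L(b')=-\int_{b'}^{b''}b\,d\xi=-b''+\int_{b'}^{b''}(\xi-j)\,db<0 .$$
So $\mathcal L$ vanishes above at most one zero on each half-line.

**Step 5: many sectors are open.** Let $\mu_*$ be the largest label. By evenness, the smallest is $-\mu_*$.

If $m$ is not open, the seam of Step 3 reaches a half-line, say the right one. Together with its reflection, it cuts off a region of $b>0$ containing the upper part of that half-line. Remove this region and its complex conjugate from the cylinder. On the boundary of what remains, and in it at large $|b|$, (C3) gives $v<\mu+1$. By (16), $v\le\mu+\frac32$ throughout it. It contains $\mathbb T$, so $\mu_*\le\mu+1$.

The left half-line gives $\mu_*\le1-\mu$ in the same way. Hence all sectors with $|\mu|\le\mu_*-2$ are open, and $G\ge2\mu_*-3$.

It remains to bound $\mu_*$ from below. We may assume $\tau>1$. The function
$$\phi-\psi=k-V-(\rho-\tfrac12)b$$
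is bounded and vanishes on $\mathbb T$. Its Laplacian has total variation at most $2\pi$ in $b>0$. For $0<r<1$, pair it in Green's identity on $b>b_0$ with the harmonic function
$$\Pi=\frac1{2\pi}\operatorname{Re}\frac{1+re^{i(\theta-\pi/2)}}{1-re^{i(\theta-\pi/2)}},\qquad0<\Pi\le\frac1{\pi(1-r)}.$$
As $b_0\downarrow0$, the derivative $k_b$ converges boundedly almost everywhere to the label $v(a,0)$. Therefore
$$\Big|\int_{\mathbb T}\Pi\,\big(v-\tau\sin a-\rho+\tfrac12\big)\,da\Big|\le\frac2{1-r}.$$
Since $\int_{\mathbb T}\Pi\,da=1$ and $\int_{\mathbb T}\Pi\sin a\,da=r$, we get $\mu_*\ge\tau r-\frac12-\frac2{1-r}$. The choice $r=1-\tau^{-1/2}$ gives $\mu_*\ge\tau-3\sqrt\tau-\frac12$, and hence $G\ge2\tau-6\sqrt\tau-4$. ∎
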